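\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{z}{}[section]
\newtheorem{thm}[z]{Theorem}
\newtheorem{lem}[z]{Lemma}
\newtheorem{cor}[z]{Corollary}
\newtheorem{defin}[z]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\muc}{\mu_{\mathrm c}}
\newcommand{\rf}{\rho_{\mathrm f}}

\title{\LARGE A first-order freezing transition for additive hard spheres with countably many sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a mixture of additive hard spheres in three dimensions can have a first-order freezing transition in the thermodynamic limit.
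The mixture is constructed for this purpose.
It has one large species and countably many smaller ones, with rapidly decreasing diameters and tuned, renormalised activities.
The small species together occupy an arbitrarily small fraction of the volume.
At a finite chemical potential, the density of the large spheres jumps to that of close packing.
Above this point they form an exact stacking of hexagonal layers in the infinite-volume limit.
At fixed intermediate densities this crystal fills a macroscopic part of the box, which can happen at arbitrarily low total volume fraction.
The corresponding problem for finitely many sizes remains open.
\end{abstract}

\section{Introduction}

Hard spheres are the standard model for order that is produced by entropy alone.
A mixture of hard spheres is called additive if its only interaction is that the spheres, as solid bodies, do not overlap.
In such a mixture the small spheres push the large ones together \cite{AO}.
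Approximate theories and simulations indicate that this depletion effect causes phase separation \cite{BH}, and that the stable dense phase is a crystal \cite{DvRE,Kob}.

Rohrbach and Jack \cite{RJ} developed their convergence theory for random-weight sequential Monte Carlo to support simulations of this effect.
Their reverse-mapping method samples the large spheres alone, inserts the small ones in stages, and corrects each stage by a ratio of partition functions \cite[Example 2.4]{RJ}.
Their theorems justify the method in a fixed box.
The simulations, however, are aimed at a phase transition, whose existence is unproven.
For identical hard spheres in $\R^d$, no transition has been established in any dimension \cite{BMP}, and we know of none for an additive mixture of spheres with bounded diameters.

We construct such a mixture by continuing the insertion of smaller and smaller spheres indefinitely.
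Its parameters are fixed once and do not depend on the size of the box.
We obtain three results.
First, the partition function in each box is a polynomial in the activity of the large spheres, but the infinite-volume pressure has a corner, at which their density jumps to close packing (Theorem~\ref{thm:transition}).
Second, the dense phase has perfect long-range order (Theorem~\ref{thm:order}).
Third, at a fixed intermediate density the system separates, with a positive fraction of the box filled by the crystal (Theorem~\ref{thm:separation}).

All three results concern a specially constructed mixture.
It has infinitely many species, its diameters must decrease sufficiently fast, and its activities are tuned and renormalised as described in Section~\ref{sec:setup}.
We do not prove a transition for a binary mixture.

\subsection{Connections to previous work}

The known phase transitions for particles in continuous space use features that additive spheres in $\R^3$ lack.
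These include non-additive diameters \cite{Ruelle71,LL}, long-range or many-body forces \cite{LMP,DRC}, pair potentials with specially designed tails \cite{OAI}, interlocking shapes \cite{BLRW}, and hyperbolic geometry \cite{BMP}.
Jansen \cite{Jansen} found a transition for a hierarchical mixture of lattice cubes with infinitely many sizes.
There the sizes are unbounded and the volume is taken over by ever larger cubes.
Here the sizes are bounded and one species crystallises.

Rigorous work on additive mixtures with very different sizes has concentrated on the dilute phase.
Jansen and Tsagkarogiannis \cite{JT} integrate out the small spheres and expand in a renormalised activity of the large ones, see also \cite{NST}.
We use the same renormalisation at each stage.

Very small spheres induce a deep and narrow attractive well between large ones.
Stell \cite{Stell} observed that such sticky spheres are unstable against collapse, and approximate free-energy arguments predict the well depth at which a close-packed solid takes over \cite{Sear}.
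Our inductive step, Theorem~\ref{thm:step}, proves a form of this prediction in the presence of finitely many other species, with an upper bound that is uniform in the volume.
Its geometric input is Hales' classification of packings with kissing number twelve \cite{Hales12} and the solution of the one-sided kissing problem \cite{FT,Kertesz}.

A single step does not produce a phase transition, because an arbitrarily small error in the pressure can round off a corner.
We obtain an exact singularity by making each new crystal slightly more favourable than the previous one, by a margin that exceeds all later errors.
The pressure is then exactly affine beyond the transition, as in the freezing transitions of Fisher and Felderhof \cite{FF} and Hofbauer \cite{Hofbauer}.
The idea of producing a transition by a non-explicit small perturbation goes back to Israel \cite{Israel}, who used interactions of unbounded range.

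Section~\ref{sec:setup} defines the mixtures, and Section~\ref{sec:results} states the results.
Section~\ref{sec:limits} discusses their limits and a consequence for reverse mapping.
The proofs of the theorems are in Appendix~\ref{sec:proofs}.

\section{Structure of the mixtures}\label{sec:setup}

\subsection{Finitely many sizes}

A \emph{finite mixture} $\M$ has diameters $1=q_1>q_2>\dots>q_m$, with $q_2\le 1/200$ if $m\ge2$, and positive activities $z_1=e^{\mu+a},z_2,\dots,z_m$.
The chemical potential $\mu\in\R$ is the only parameter that we vary; $a$ is a constant.
Spheres of diameter $1$ are called \emph{large} and all others \emph{small}.

For $L\in\N$, the centres of the large spheres are confined to $\Lambda=[0,L]^3$, of volume $V=L^3$.
The small spheres move on a torus $\mathbb T$ of side $L+10$ containing $\Lambda$, as if the walls were permeable to them.
A configuration is a \emph{packing} if any two centres, with diameters $\sigma$ and $\sigma'$, are at least $(\sigma+\sigma')/2$ apart.
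The amount by which their distance exceeds this value is their \emph{gap}.
The grand-canonical distribution $\pi$ is supported on packings, where its density is proportional to $\prod_j z_j^{n_j}/n_j!$ and $n_j$ counts the spheres of species $j$.
Given these numbers, $\pi$ is uniform.

Let $X$ be the set of centres of the large spheres and $N=|X|$.
The marginal density of $X$ is proportional to $e^{\mu N}W(X)/N!$, where $W$ does not depend on $\mu$ and is normalised by $W(\emptyset)=1$.
We define
\begin{equation}\label{eqn:Z}
 Z^{(N)}(L)=\frac1{N!}\int W(X)\,\id X,\qquad
 Z(\mu,L)=\sum_N e^{\mu N}Z^{(N)}(L)=\frac1{\pi(N=0)},
\end{equation}
where the integral is over packings of $N$ large spheres in $\Lambda$.
The (osmotic) pressure is
\[
 p(\mu)=\lim_{L\to\infty}V^{-1}\log Z(\mu,L).
\]
For a finite mixture this limit exists, see Lemma~\ref{lem:local}.
It is non-negative, non-decreasing and convex, and its slope is the number density of the large spheres.
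By Hales' proof of the Kepler conjecture \cite{Hales05}, we have $N\le(\sqrt2+o(1))V$, so the slope is at most $\sqrt2$.

We write $\M_1$ for the system of large spheres alone, with activity $e^\mu$, and $p_1$ for its pressure.
Its right derivative satisfies
\begin{equation}\label{eqn:HSslope}
 p_1'(\mu+)\le e^\mu \qquad\text{and}\qquad p_1'(\mu+)<\sqrt2 .
\end{equation}
The first bound is the comparison with an ideal gas.
For the second, each cube of side $3$ in $\Lambda$ is free of centres with probability at least $\exp(-27e^\mu)$, and one more sphere then fits into it.
So the density stays below $\sqrt2$, locally uniformly in $\mu$.

\subsection{Countably many sizes}

Consider a fluid of spheres with diameter $q$ and activity $\lambda$, and put $\eta=\pi q^3\lambda/6$.
We only use small values of $\eta$.
Let $e^{-w(\sigma)}$ be the infinite-volume probability that a test sphere of diameter $\sigma$ overlaps no sphere of this fluid.

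\begin{defin}[Refinement]
The refinement $\M'$ of a finite mixture $\M$ by $(q,\lambda)$ is obtained by adding a species of diameter $q<q_m$ and activity $\lambda$, and replacing each old activity $z_j$ by $z_je^{w(q_j)}$.
\end{defin}

The refinement is again an additive mixture.
The factors $e^{w(q_j)}$ compensate the work needed to insert an isolated old sphere into the new fluid, which would otherwise expel the old species.
Let $\Xi(\bC)$ be the partition function of the new spheres in the presence of a packing $\bC$ of old ones, with diameters $\sigma_i$.
Under $\M'$, the law of $\bC$ is its law under $\M$ reweighted by $e^{\Delta}$, where
\begin{equation}\label{eqn:Delta}
 \Delta(\bC)=\log\frac{\Xi(\bC)}{\Xi(\emptyset)}+\sum_{i\in\bC}w(\sigma_i).
\end{equation}
This is the importance weight of one reverse-mapping step.

\begin{defin}[Graded mixture]\label{def:graded}
For $k\ge2$, let $\M_k$ be the refinement of $\M_{k-1}$ by $(q_k,\lambda_k)$, where $q_k$ and $\lambda_k$ depend neither on $\mu$ nor on $L$.
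Suppose that for all $\mu$, $L$ and $j$, the joint law of the first $j$ species under $\M_k$ converges in total variation as $k\to\infty$.
The limits are consistent, so they define a distribution $\pi_\infty$ on packings with diameters $q_1,q_2,\dots$.
We call it a graded mixture.
\end{defin}

We write $\pi_k,W_k,Z_k,p_k$ for the quantities belonging to $\M_k$, and use the subscript $\infty$ for the graded mixture.

\subsection{Notation conventions}

A \emph{Barlow packing} is a close-packed stacking of hexagonal layers of large spheres that fills $\R^3$, in any position and orientation.
The face-centred cubic and hexagonal close packings are examples, and all Barlow packings have number density $\sqrt2$.
We say that $X$ is \emph{$r$-close} to $\Bl$ in a set $A$ if every point of $X\cap A$ is within distance $r$ of $\Bl$, and every point of $\Bl\cap A$ is within distance $r$ of $X$.

The letters $R$ and $\ell$ denote powers of two that are at least $4$.
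An \emph{$R$-tile} is a cube of the grid $R\mathbb Z^3$ that lies in $\Lambda$.
It is \emph{crystalline} if $X$ is $1/R$-close to a Barlow packing in the concentric cube of side $R-2$.
Let $\phi_R(X)$ be the fraction of the volume of $\Lambda$ that is covered by crystalline $R$-tiles.
A larger $R$ thus demands both a larger crystal and a more accurate one.
Finally, $U$ is the total volume of the small spheres.

\section{Phase transition results}\label{sec:results}

\subsection{Freezing and phase separation}

The transition can be placed at any chemical potential.

\begin{thm}[First-Order Transition]\label{thm:transition}
Let $\muc\in\R$, and let $\delta>0$ be so small that $\rf:=p_1'(\muc+)+\delta<\sqrt2$.
There is a graded mixture, with $q_k\to0$ and $\eta_k\sim\frac13q_k\log(1/q_k)$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $L$, the function $Z_\infty(\mu,L)$ is a polynomial in $e^\mu$, and $\E_{\pi_\infty}[U\mid N]\le\delta V$.
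\item The pressure $p_\infty(\mu)$ exists and is finite for every $\mu$.
\item For $\mu\le\muc$ we have $|p_\infty(\mu)-p_1(\mu)|\le\delta$, and $p_\infty'(\muc-)\le\rf$.
\item For $\mu\ge\muc$ we have $p_\infty(\mu)=p_\infty(\muc)+\sqrt2\,(\mu-\muc)$.
\end{enumerate}
In particular, $p_\infty$ is not differentiable at $\muc$.
\end{thm}

The next two theorems hold for the mixture constructed in the proof of Theorem~\ref{thm:transition}.

\begin{thm}[Long-Range Order]\label{thm:order}
Let $\mu>\muc$.
For every $R$, we have $\phi_R\to1$ in $\pi_\infty$-probability as $L\to\infty$.
Consequently, if $X$ is viewed from a uniformly random point of $\Lambda$, then every subsequential limit in distribution is almost surely a Barlow packing.
\end{thm}

\begin{thm}[Phase Separation]\label{thm:separation}
Let $\rf<\rho<\sqrt2$ and condition $\pi_\infty$ on $N=\lfloor\rho V\rfloor$.
For every $R$ and $\alpha>0$, the probability that
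\begin{equation}\label{eqn:lever}
 \frac{\rho-\rf}{\sqrt2-\rf}-\alpha\;\le\;\phi_R\;\le\;\frac{\rho}{\sqrt2}+\frac CR
\end{equation}
tends to one as $L\to\infty$.
Here $C$ is an absolute constant.
\end{thm}

By \eqref{eqn:HSslope}, we can make $\rf$ as small as we like by taking $\muc$ very negative and $\delta$ small.
Choosing $\rho=2\rf$ gives a random packing of arbitrarily low total volume fraction that contains a macroscopic amount of perfect crystal.

\subsection{The effect of one refinement}

To control the crystalline order along with the pressure, we use the tilted quantities
\[
 Z(\mu,L;R,t)=Z(\mu,L)\,\E_\pi\big[e^{tV(1-\phi_R)}\big],\qquad
 p(\mu;R,t)=\limsup_{L\to\infty}V^{-1}\log Z(\mu,L;R,t)
\]
for $t\in[0,1]$.
They satisfy $p(\mu)\le p(\mu;R,t)\le p(\mu)+t$.
For a refinement by $(q,\lambda)$, put
\begin{equation}\label{eqn:H}
 \eps=\frac{\pi\lambda q^2}4=\frac{3\eta}{2q},\qquad
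 H(X)=\eps\sum_{i<j}\Big(1-\frac{h_{ij}}q\Big)_+^2,
\end{equation}
where the $h_{ij}$ are the gaps between large spheres.
To leading order, $-H$ is the depletion energy of \cite{AO}.
Primes denote quantities of the refined mixture.

\begin{thm}[One Refinement]\label{thm:step}
Let $\M$ be a finite mixture and let $P$ be an affine function of slope $\sqrt2$.
There is an $s\in\R$ such that the following holds when $\lambda$ is determined from $q$ by
\begin{equation}\label{eqn:tuning}
 \eps=\tfrac12\log(1/q)+\tfrac12\log\log(1/q)+s/6 .
\end{equation}
For all $\delta>0$, $\mu_0$ and $R_0$ there is an $L_*$ such that, for every $L^*$ and all sufficiently small $q$:
\begin{enumerate}[label=(\alph*)]
\item For all $L$ and $X$, we have $|\log W'(X)-\log W(X)-H(X)|\le\delta V$ and $\E_{\pi'}[e^U\mid X]\le e^{\delta V}\E_\pi[e^U\mid X]$.
\item For $L\ge L_*$, $\mu\le\mu_0$, $R\le R_0$ and $t\in[0,1]$,
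\[
 V^{-1}\log Z'(\mu,L;R,t)\le\max\{p(\mu;R,t),P(\mu)\}+\delta .
\]
\item For $\mu\le\mu_0$, the pressure of $\M'$ is at least $P(\mu)-\delta$.
\item For $L\le L^*$ and every $N$ of positive probability, $\E_\pi[\,|e^\Delta-1|\mid N]\le\delta$.
\end{enumerate}
\end{thm}

The scale \eqref{eqn:tuning} has a simple interpretation.
The attraction confines a gap to a width of order $T=q/(2\eps)$.
A close-packed crystal has six contacts and three coordinates per sphere, so its weight per sphere is of order $e^{6\eps}T^3$, and this tends to $e^s$.
The main work is to show that no other arrangement does better, and that the upper and lower bounds for the crystal contain the same constant.

\section{Limits of the construction}\label{sec:limits}

Our proof needs infinitely many species.
It shows that the pressure of $\M_k$ is close to a function with a corner, but it does not decide whether any $\M_k$ has a transition.
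The diameters are chosen by compactness arguments, so we have no explicit sequence $q_k$.

The bare activities and the total number density are not kept bounded in the limit.
For this reason we define the graded mixture as a limit of finite mixtures, and its infinite-volume states as limits of finite-volume distributions.
We do not claim that they solve Dobrushin--Lanford--Ruelle equations.
The crystal is jammed, in the sense that its gaps vanish as $L\to\infty$, and we do not determine its stacking sequence.

\subsection{Consequences for reverse mapping}

In \cite[Section 4]{RJ}, stable distributions are used to show that a Monte Carlo estimator can converge in probability and fail to converge almost surely.
The graded mixture is a hard sphere system with this behaviour.
Up to normalisation, $W_\infty$ is the importance weight that converts samples from $\pi_1$ into the marginal of $X$ under $\pi_\infty$.

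\begin{cor}
For the mixture constructed in the proof of Theorem~\ref{thm:transition}, $\E_{\pi_1}[W_\infty]<\infty$ for all $\mu$ and $L$.
For every $r>1$ and all sufficiently large $L$, however, $\E_{\pi_1}[W_\infty^r]=\infty$.
\end{cor}

\begin{proof}
The mean is $Z_\infty/Z_1$.
Let $H_k,\eps_k,T_k$ belong to the $k$th refinement.
The construction in Appendix~\ref{sec:iterate} gives $W_\infty\ge e^{-\delta V}e^{H_k}$ almost everywhere, for every $k$.
Take a piece of the face-centred cubic packing with $n$ spheres and $E>6n/r$ contacts, and let $L$ be large enough for it to fit strictly inside $\Lambda$.
Dilate the piece by $1+2T_k$ and move each centre by at most $T_k$.
Every contact then has a gap in $[0,4T_k]$, so $H_k\ge(\eps_k-4)E$.
Hence $\E_{\pi_1}[W_\infty^r]\ge cT_k^{3n}e^{r\eps_kE}$, with $c>0$ independent of $k$.
This diverges because $\eps_k\sim\frac12\log(1/T_k)$.
\end{proof}

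Suppose that the mean of $W_\infty$ is estimated from a fresh independent sample for each sample size.
The estimates converge in probability.
In a large box the variance is infinite, so the probabilities of some fixed deviation are not summable, by Erd\H{o}s' converse to the Hsu--Robbins theorem \cite{Erdos}.
The second Borel--Cantelli lemma then rules out almost sure convergence.

\appendix
\section{Proofs}\label{sec:proofs}

Until the end of Appendix~\ref{sec:step}, we fix a finite mixture $\M$ and a number $s$, and let $q\to0$ with $\eps$ given by \eqref{eqn:tuning}.
The constants $c,C>0$ are absolute.
The constant $K$ and those implied by $O(\cdot)$ may depend on $\M$, $s$ and $\mu$, but not on $q$, $\ell$, $L$ or the configuration.
All constants may change from line to line.

Two large spheres form a \emph{bond} if their gap is at most $q$.
A sphere is \emph{bonded} if it has a bond, and it is a \emph{defect} if it has between one and eleven.
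We write $E$ and $D$ for the numbers of bonds and defects.
With $T=q/(2\eps)$, we have
\begin{equation}\label{eqn:g}
 e^{H(X)}=e^{\eps E}\prod_{\text{bonds }e}g(h_e),\qquad
 g(h)=\exp\Big(-\frac hT+\frac{h^2}{4\eps T^2}\Big)\one_{[0,q]}(h)\le e^{-h/(2T)} .
\end{equation}
Moreover, $\hat s:=6\eps+3\log T\to s$.

\subsection{Integrating out the small spheres}

We first record that the old small species contribute an almost additive weight.

\begin{lem}\label{lem:local}
For each $\ell$-tile $Q$ there is a function $\theta_Q$ of $X\cap Q$, the same for all tiles up to translation and independent of $L$, such that
\begin{equation}\label{eqn:additive}
 \Big|\log W(X)-\sum_Q\theta_Q(X)\Big|\le K(V/\ell+\ell L^2).
\end{equation}
It vanishes on the empty set.
It changes by at most $K$ if a centre is added, and by at most $Ku$ if a centre is moved a distance $u$ within $Q$.
\end{lem}

\begin{proof}
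Let $\Theta(X)$ be the partition function of the small species, so that $W(X)=e^{aN}\Theta(X)/\Theta(\emptyset)$.
Define $e^{\theta_Q}$ by the same formula, using only $X\cap Q$ and confining the small centres to $Q$.
Forbidding a region of volume $v$ to the small centres lowers $\log\Theta$ by an amount between $0$ and $(z_2+\dots+z_m)v$.
This gives the bounds on the changes of $\theta_Q$.
If we allow only those points of the tiles that are at distance at least $1$ from the tile boundaries, then $\Theta$ factorises.
The forbidden volume is $O(V/\ell+\ell L^2)$, which gives \eqref{eqn:additive}.
\end{proof}

Given \eqref{eqn:additive}, the usual subadditivity argument \cite[Chapter 3]{Ruelle69} shows that $p$ exists and that the ensembles are equivalent:
\begin{equation}\label{eqn:equiv}
 \lim_{L\to\infty}V^{-1}\log Z^{(\lfloor\rho V\rfloor)}(L)=\inf_\mu\{p(\mu)-\mu\rho\},\qquad 0<\rho<\sqrt2 .
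\end{equation}

Next we integrate out the new species.

\begin{lem}\label{lem:depletion}
Uniformly in $L$ and $\bC$, we have $\Delta(\bC)=H(X)+J(\bC)+o(1)V$.
Here $J\ge0$ is the sum of
\[
 \frac{2\sigma_i\sigma_j}{\sigma_i+\sigma_j}\,\eps\Big(1-\frac{h_{ij}}q\Big)_+^2
\]
over all pairs in $\bC$ that include a small sphere.
\end{lem}

\begin{proof}
We use the Mayer expansion with the tree bound of Penrose \cite{Penrose}.
If $8e\eta<1$, the logarithm of the partition function of the new spheres with centres in a measurable set $A$ is
\[
 \sum_{n\ge1}\frac{\lambda^n}{n!}\int_{A^n}\psi_n(y)\,\id y .
\]
Here $\psi_1=1$, the function $\psi_n$ depends only on the graph that joins points at distance less than $q$, and $|\psi_n|$ is at most the number of spanning trees of this graph.
Let $\omega$ be the signed measure on clusters $y=(y_1,\dots,y_n)$ with density $\lambda^n\psi_n/n!$.
By Cayley's formula, the $n$-point clusters with a point in a set $A$ have total variation at most
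\begin{equation}\label{eqn:tree}
 \lambda|A|\,\frac{n^{n-1}}{n!}(8\eta)^{n-1}\le\lambda|A|(8e\eta)^{n-1}.
\end{equation}
Note that $\eta=2q\eps/3\to0$, and that $\bC$ has at most $KV$ spheres.

Sphere $i$ excludes the new centres from a ball of radius $(\sigma_i+q)/2$.
Let $\nu(y)$ be the number of these balls that contain a point of $y$.
Then
\[
 \log\frac{\Xi(\bC)}{\Xi(\emptyset)}=-\int\one_{\{\nu\ge1\}}\,\id\omega=-\int\nu\,\id\omega+\int(\nu-1)_+\,\id\omega .
\]
Clusters with $nq\le1$ that meet a given ball do not wrap around the torus, and by \eqref{eqn:tree} the others contribute $o(1)$ per ball.
So $\int\nu\,\id\omega=\sum_iw(\sigma_i)+o(1)V$.

Three spheres of a packing have no common point.
By compactness, no three exclusion balls intersect once $q$ is small.
The term $n=1$ of the last integral is therefore $\lambda$ times the sum of the pairwise intersection volumes.
Such a volume vanishes for $h_{ij}\ge q$, and otherwise equals
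\[
 \frac\pi2\,\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j}(q-h_{ij})^2+O(q^3).
\]
These terms give $H+J+O(\eps q)V$.

For $n\ge2$, bound $(\nu-1)_+$ by the number of pairs of balls that are met.
A cluster meeting balls $i$ and $j$ has a point in ball $i$ within distance $nq$ of ball $j$.
Such points lie in a cap of height at most $(n+1)q$, whose volume is at most $K(nq)^2$.
For each $i$, at most $Kn^3$ indices $j$ can occur.
By \eqref{eqn:tree}, the total contribution is at most
\[
 KV\lambda q^2\sum_{n\ge2}n^5(8e\eta)^{n-1}=O(\eps\eta)V=o(1)V. \qedhere
\]
\end{proof}

The attraction $J$ is too weak to bind the old small spheres.

\begin{lem}\label{lem:stuck}
For all $L$ and $X$, we have $1\le\E_\pi[e^J\mid X]\le(1+Kq^{1/2})^{KV}$.
\end{lem}

\begin{proof}
Divide $\mathbb T$ into at most $KV$ numbered cells, each too small to hold two centres.
Order the spheres by decreasing diameter, breaking ties by cell number.
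Call a small sphere \emph{stuck} if its gap to some earlier sphere is at most $q$.

A sphere of diameter $\sigma$ has at most $27$ such earlier neighbours.
Indeed, each of them contains a ball of diameter $\sigma$ inside the concentric ball of diameter $3\sigma+2q$, and we compare volumes.
Each of these pairs contributes at most $2\sigma\eps\le\eps/100$ to $J$.
Since $\eps\le\log(1/q)$ for small $q$, a packing with $n$ stuck spheres has $e^J\le q^{-n/2}$.

Fix the cells and species of the stuck spheres, and integrate over their positions from last to first.
Each ranges over a volume of at most $Kq$.
The remaining spheres still form a packing, so this choice contributes at most $(Kq^{1/2})^n$ to the expectation.
Summing over the cells and species completes the proof.
\end{proof}

\subsection{Counting independent bonds}

Each bond gains a factor $e^\eps$, which is of order $T^{-1/2}$, and each independent constraint costs a factor $T$.
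So we need at least half of the bonds to be independent.

A \emph{code} is a set of unit vectors in $\R^3$ with pairwise angles of at least $60^\circ$.
We use three published results.
\begin{enumerate}[label=(G\arabic*)]
\item A code has at most $12$ elements \cite{SvdW}.
\item A closed hemisphere contains at most $9$ elements of a code \cite{FT}. The arrangement of $9$ is unique, and six of its points form a regular hexagon on the boundary circle \cite{Kertesz}; see also \cite{Musin}.
\item A non-empty packing of equal spheres, each of which touches $12$ others, is a Barlow packing \cite{Hales12}.
\end{enumerate}

\begin{lem}\label{lem:rank}
There are $c,\gamma>0$ such that, for small $q$, every finite packing of large spheres can be ordered as follows.
Each sphere $i$ has $r_i\in\{0,1,2,3\}$ earlier bonded neighbours, called its supports, whose unit bond vectors span a parallelepiped of $r_i$-dimensional volume at least $\gamma$.
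No sphere has more than $12$ bonds, those with $12$ have $r_i=3$, and
\begin{equation}\label{eqn:rank}
 \sum_ir_i\ge E/2+cD .
\end{equation}
\end{lem}

\begin{proof}
For a code $A$ and a unit vector $u$, let $r(A,u)$ be the rank of $\{n\in A:n\cdot u>0\}$.
By (G2), this set has $d\le8$ elements.
An open half of a great circle holds at most three points of a code.
So for $d=0,1,\dots,8$ the rank is at least
\[
 \varrho(d)=0,1,2,2,3,3,3,3,3 .
\]

\emph{Twelve neighbours.}
If $|A|=12$, then $r(A,u)=3$ for every $u$.
This is clear if $d\ge4$.
Otherwise (G2) gives $d=3$ and a regular hexagon on the equator.
The three points then lie within the angle $\arcsin(1/\sqrt3)<36^\circ$ of $u$.
They cannot lie on one great circle, since they would span an arc of at least $120^\circ$.

\emph{Fewer neighbours.}
Let $1\le k=|A|\le11$ and let $u$ be uniformly distributed.
We claim that
\begin{equation}\label{eqn:meanrank}
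 \E[r(A,u)]>k/4 .
\end{equation}
Almost surely, the open hemispheres around $u$ and $-u$ contain $d$ and $d'=k-d$ points, with $d,d'\le8$.
For $|d-d'|=0,1,\dots,8$, the least possible value of $\varrho(d)+\varrho(d')-k/2$ is, respectively,
\[
 1,\ \tfrac12,\ 1,\ \tfrac12,\ 0,\ -\tfrac12,\ 0,\ -\tfrac12,\ -1 .
\]
In every case it is at least $(13-(d-d')^2)/24$.
It therefore suffices to show that $\E[(d-d')^2]<13$.

We use the polynomial method of \cite{DGS}.
The polynomial $F(x)=(x-\frac12)(x+1)(x+\frac25)^2$ is non-positive on $[-1,\frac12]$ and has $F(1)=1.96$.
Its Legendre coefficients are non-negative, and those of degrees $0$ and $1$ are $0.14$ and $0.46$.
Legendre polynomials are positive definite on the sphere, so
\[
 0.14\,k^2+0.46\,\Big|\sum_{n\in A}n\Big|^2\le\sum_{n,n'\in A}F(n\cdot n')\le1.96\,k .
\]
Hence $|\sum n|^2\le\frac7{23}k(14-k)$.
On $[-1,\frac12]$ we also have $\frac2\pi\arcsin x\le\frac23x+\frac1{100}$.
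This follows from convexity for $x\ge0$, and from $\arcsin x\le x+x^3/6$ for $x\le0$.
Since $d-d'=\sum_n\operatorname{sign}(n\cdot u)$, we obtain
\[
 \E[(d-d')^2]=\sum_{n,n'\in A}\frac2\pi\arcsin(n\cdot n')\le\frac{14}{69}k(14-k)+\frac k3+\frac{k(k-1)}{100}.
\]
Over the integers, the right-hand side is largest at $k=8$, where it is less than $12.97$.
This proves \eqref{eqn:meanrank}.

\emph{Uniformity.}
For any tuple $A$ of unit vectors, let $r_\gamma(A,u)$ be the largest number of its elements that satisfy $n\cdot u>\gamma$ and span a parallelepiped of volume greater than $\gamma$ in the corresponding dimension.
This function is lower semicontinuous and increases to $r(A,u)$ as $\gamma\downarrow0$.
For $1\le k\le11$, the sets $\{A:\E[r_\gamma(A,u)]>k/4+\gamma\}$ are open by Fatou's lemma.
They grow as $\gamma\downarrow0$ and cover the compact set of codes of size $k$, so one of them contains that set.
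Likewise, one of the open sets $\{(A,u):r_\gamma(A,u)=3\}$ contains all pairs in which $A$ is a code of size $12$.
Take the smallest of these values of $\gamma$.

By compactness and (G1), for small $q$ a sphere has at most $12$ bonds, and its bond directions lie in the open sets just found.
Let $A_i$ be the bond directions of sphere $i$.
The mean of $\sum_ir_\gamma(A_i,u)$ is at least $E/2+\gamma D$.
Choose a direction $u$ that attains at least the mean, and order the centres $x_i$ by decreasing $x_i\cdot u$.
\end{proof}

There is an absolute constant $\zeta>0$ with the following property.
Let $x_i$ be a centre of a packing ordered as above, and let $y_1,\dots,y_{r_i}$ be within $\zeta$ of its supports.
Then for every measurable $F\ge0$,
\begin{equation}\label{eqn:onesphere}
 \int_{|x-x_i|\le\zeta}\prod_{j=1}^{r_i}F(|x-y_j|-1)\,\id x\le C\Big(\int_\R F\Big)^{r_i}.
\end{equation}
To see this, complete the distances $|x-y_j|$ to a map into $\R^3$ by adding orthonormal coordinates perpendicular to the supporting bonds.
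On the ball, the derivative of this map is within $C\zeta$ of a fixed matrix with unit rows and determinant at least $\gamma$ in absolute value.
For small $\zeta$ the map is thus injective, with Jacobian at least $\gamma/2$, and we change variables.

\begin{lem}\label{lem:apriori}
For small $q$ and all $L$ and $D_0\ge0$,
\[
 \sum_N\frac1{N!}\int e^{H(X)}\one_{\{D\ge D_0\}}\,\id X\le K^VT^{cD_0}.
\]
Moreover, every finite packing with a bond has a defect.
\end{lem}

\begin{proof}
Divide $\Lambda$ into at most $CV$ cubic cells of diameter at most $\zeta$.
Classify packings by their occupied cells and their bond graph, which gives at most $C^V$ classes.
In each class, apply Lemma~\ref{lem:rank} to one representative.
In \eqref{eqn:g}, keep the factors $g$ of the supporting bonds and bound the others by $1$.
Integrating from the last sphere to the first with \eqref{eqn:onesphere} bounds the weight of the class by
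\[
 C^Ve^{\eps E}T^{\sum r_i}\le C^Ve^{\hat sE/6}T^{cD}\le K^VT^{cD}.
\]
For the last statement, the first bonded sphere in the order has no supports, so it has fewer than $12$ bonds.
\end{proof}

\begin{lem}\label{lem:barlow}
For each $\ell$ there is a distance $d_\ell$ such that the following holds for small $q$.
If an $\ell$-tile $Q$ contains a bonded sphere and no defect is within distance $d_\ell$ of $Q$, then $X$ is $1/\ell$-close to a Barlow packing in $Q$, and every sphere in $Q$ has $12$ bonds.
\end{lem}

\begin{proof}
Otherwise take counterexamples with $q\to0$ and $d_\ell\to\infty$, translated so that $Q$ is fixed.
Along a subsequence, $X$ and its set of bonded spheres converge locally to packings $X_\infty\supset\Bl\ne\emptyset$.
Every sphere of $\Bl$ touches $12$ others in $\Bl$, so $\Bl$ is a Barlow packing by (G3).
No sphere can be added to a Barlow packing, hence $X_\infty=\Bl$.
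Both conclusions therefore hold far along the subsequence, which is a contradiction.
\end{proof}

\subsection{The free energy of the crystal}

A Barlow packing $\Bl$ is the vertex set of a face-to-face decomposition of space into regular tetrahedra and octahedra.
Let $Q$ be an $\ell$-tile, with $\ell$ large, and take its centre as the origin.
The \emph{block} $B$ of $\Bl$ in $Q$ consists of the vertices of those polyhedra that meet the open concentric cube of side $\ell-6$.
It has $\sqrt2\ell^3+O(\ell^2)$ points and $6|B|-O(\ell^2)$ contacts, and its distance from $\partial Q$ exceeds $3/2$.
A \emph{seed} is any subset $S\subset B$ with $2\ell$ points.

For a displacement field $v\in(\R^3)^B$ and a contact $e=\{b,b'\}$, the linearised gap is
\[
 \xi_e(v)=(b-b')\cdot(v_b-v_{b'}).
\]
Rigid motions are understood to preserve orientation.

\begin{lem}\label{lem:rigid}
After decreasing $\zeta$ if necessary, the following hold for all blocks and seeds.
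\begin{enumerate}[label=(\roman*)]
\item Every $v$ is within $C\ell\sum_e|\xi_e(v)|$ of an infinitesimal rigid motion, in the supremum norm.
\item If $|x_b-b|\le\zeta$ for all $b\in B$, then some rigid motion $\Psi$ satisfies $\max_b|x_b-\Psi b|\le C\ell\sum_e|h_e|$, where $h_e=|x_b-x_{b'}|-1$.
\item Two rigid motions, or two infinitesimal ones, differ on $B$ by at most $\ell^C$ times their largest difference on $S$.
\end{enumerate}
\end{lem}

\begin{proof}
The edge frameworks of the regular tetrahedron and octahedron are infinitesimally rigid.
This gives (i) for a single polyhedron, with an absolute constant, and the inverse function theorem gives (ii) in the same case.
The motions obtained for two adjacent polyhedra nearly agree on the common triangle.
Throughout $Q$ they therefore differ by at most $C\ell$ times the sum of the edge errors of the two polyhedra.
Any two polyhedra of the block are joined by a chain of distinct adjacent ones, found by following a generic segment in the open cube.
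Summing along the chain proves (i) and (ii).

A line contains at most $\sqrt3\ell+1<2\ell$ points of $B$, so $S$ contains a non-degenerate triangle.
Its area is at least $c$, because every Barlow packing lies in a congruent copy of one fixed lattice.
If $u$ and $u'$ are two of its sides, then the basis $u,u',u\times u'$ and its dual have norms at most $\ell^C$.
A rotation $O$ satisfies $O(u\times u')=Ou\times Ou'$, and a skew matrix $O$ satisfies $O(u\times u')=Ou\times u'+u\times Ou'$.
This gives (iii).
\end{proof}

Call $v$ \emph{admissible} if $\xi_e(v)\ge0$ for all contacts $e$ of $B$, and write $\xi(v)=\sum_e\xi_e(v)$.
We define
\begin{equation}\label{eqn:Gamma}
 \Gamma(B,S)=\sup_{v_S}\int e^{-\xi(v)}\one_{\{v\text{ admissible}\}}\,\id v_{B\setminus S}.
\end{equation}
Fields with $|v_b-2b|\le1$ have $\xi_e\in[0,4]$, so $\Gamma\ge e^{-C\ell^3}$.
By Lemma~\ref{lem:rigid}(i) and (iii), two admissible fields that agree on $S$ satisfy
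\begin{equation}\label{eqn:diam}
 \|v-v'\|_\infty\le\ell^C(\xi(v)+\xi(v')).
\end{equation}
For fixed $v_S$ and $y\ge1$, the admissible fields with $\xi\le y$ thus have volume at most $(\ell^Cy)^{3|B|}$.
It follows that $\Gamma$ is finite, and that fields with $\xi>\ell^4$ contribute at most $e^{-\ell^4/2}$ to the integral when $\ell$ is large.
Set
\begin{equation}\label{eqn:f}
 f_\ell=\sup_{\Bl,S}\ \ell^{-3}\big(\log\Gamma(B,S)+\theta_Q(B)\big),\qquad f=\liminf_{\ell\to\infty}f_\ell .
\end{equation}
These numbers depend only on $\M$, and $f>-\infty$.
We do not need $f_\ell$ to converge: the lower bound below holds for all large $\ell$, and the upper bound needs only one good value.

\begin{lem}\label{lem:lower}
The number $f$ is finite.
For every $\mu$, the pressure of $\M'$ is at least $\sqrt2(\mu+s)+f-o(1)$.
\end{lem}

\begin{proof}
Choose $\ell$ within a factor two of $\log^2(1/q)$, so that $\eps/\ell\to0$ and $T\ell^C\to0$ for every $C$.
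Choose $B$, $S$ and $v_S$ that attain the suprema in \eqref{eqn:Gamma} and \eqref{eqn:f} up to a bounded factor in $\Gamma e^{\theta_Q}$.
Keep only the admissible fields with $\xi\le\ell^4$, which carry at least half of the integral.
By Lemma~\ref{lem:rigid}(i) and \eqref{eqn:diam}, we can subtract one infinitesimal rigid motion so that all of them satisfy $\|v\|_\infty\le\ell^C$.

Place spheres at
\[
 x_b=b+T(v_b+b/\ell+\chi_b),
\]
where $\chi_b=0$ for $b\notin S$, and $\chi_b$ ranges over the ball of radius $1/(2\ell)$ for $b\in S$.
The added terms increase each linearised gap by an amount in $[0,2/\ell]$.
For a unit vector $n$ and any vector $y$, we have $n\cdot y\le|n+y|-1\le n\cdot y+|y|^2/2$.
The true gaps therefore satisfy
\[
 0\le h_e\le T(\xi_e(v)+2/\ell)+T^2\ell^C .
\]
Points of $B$ that are not in contact are at least $\sqrt2$ apart, so we have a packing.
Since $\eps(1-h/q)_+^2\ge\eps-h/T$, the integral of $e^{\mu N+H+\theta_Q}$ over these packings is at least
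\[
 e^{(\mu+6\eps)|B|}\,T^{3|B|}\,e^{\ell^3f_\ell-O(\eps\ell^2)}
 =\exp\big\{\ell^3\big(\sqrt2(\mu+s)+f_\ell-o(1)\big)\big\}.
\]

Now fill all $\ell$-tiles independently in this way.
By Lemmas~\ref{lem:depletion} and \ref{lem:stuck},
\begin{equation}\label{eqn:Wprime}
 W'(X)=W(X)\,\frac{\E_\pi[e^\Delta\mid X]}{\E_\pi[e^\Delta\mid X=\emptyset]}=W(X)\,e^{H(X)+o(1)V}.
\end{equation}
Together with \eqref{eqn:additive}, this bounds the pressure of $\M'$ from below by $\sqrt2(\mu+s)+f_\ell-o(1)$.
On the other hand, $W\le K^V$, so Lemma~\ref{lem:apriori} with $D_0=0$ bounds this pressure by $K$.
Hence $f<\infty$, and the claim follows.
\end{proof}

For the upper bound, we keep $\ell$ fixed as $q\to0$.

\begin{lem}\label{lem:block}
Fix a large $\ell\ge2/\zeta$, a block $B$ and a seed $S$.
For small $q$ and all $x_S$,
\[
 \int\one_{\{\max_{b\in B}|x_b-b|\le2/\ell\}}\prod_eg(h_e)^{1-1/\ell}\,\id x_{B\setminus S}\le T^{3|B\setminus S|}\,e^{C\ell^2}\,\Gamma(B,S).
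\]
\end{lem}

\begin{proof}
Let $\Psi_0$ be a rigid motion that minimises $\max_{b\in S}|x_b-\Psi_0b|$.
It depends only on $x_S$.
Substitute $x_b=\Psi_0(b+Tv_b)$.
On $S$, the motion $\Psi_0$ fits at least as well as the motion in Lemma~\ref{lem:rigid}(ii).
Part (iii) of that lemma then gives $\|v\|_\infty\le\ell^C\sum_eh_e/T$ wherever the integrand is non-zero.
By \eqref{eqn:g}, the integrand is at most $\exp(-\ell^{-C}\|v\|_\infty)$.

Consider any sequence $q\to0$ with arbitrary $x_S$.
If $v_S\to\infty$, the integral over $v_{B\setminus S}$ tends to zero.
If $v_S$ converges, then $h_e/T\to\xi_e(v)$ for each $v_{B\setminus S}$, and so $\limsup g(h_e)\le e^{-\xi_e}\one_{\{\xi_e\ge0\}}$.
The reverse Fatou lemma and a rescaling of $v$ bound the limit superior of the integral by $(1-1/\ell)^{-3|B|}\Gamma(B,S)$.
Every sequence has a subsequence of one of these two kinds.
Since $\Gamma>0$ and $|B|\le C\ell^3$, the lemma follows.
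\end{proof}

\subsection{Proof of Theorem \ref{thm:step}}\label{sec:step}

Choose $s$ so that $P(\mu)=\sqrt2(\mu+s)+f$.

\emph{Part (a).}
The first statement is \eqref{eqn:Wprime}.
For the second, let $U_{\mathrm{old}}$ and $U_{\mathrm{new}}$ be the volumes of the old and new small spheres.
Inserting $e^{U_{\mathrm{new}}}$ multiplies $\lambda$ by $e^{\pi q^3/6}$, so $\E_{\pi'}[e^{U_{\mathrm{new}}}\mid\bC]\le e^{2\eta|\mathbb T|}$.
Lemma~\ref{lem:depletion} then gives
\[
 \E_{\pi'}[e^U\mid X]\le e^{o(1)V}\,\E_\pi[e^{J+U_{\mathrm{old}}}\mid X].
\]
The factor $e^{U_{\mathrm{old}}}$ only changes the activities of $\M$.
We conclude by applying Lemma~\ref{lem:stuck} with those activities.

\emph{Part (d).}
Only finitely many $L$ and $N$ are involved, and for each of them $W$ is bounded above and below by positive constants.
Lemma~\ref{lem:apriori} with $D_0=1$ gives $\E_\pi[e^H\mid N]\to1$.
By Lemmas~\ref{lem:depletion} and \ref{lem:stuck}, we have $\E_\pi[e^\Delta\mid N]\to1$ and $e^\Delta\ge1-o(1)$.
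Together, these imply (d).

\emph{Reduction of (b) and (c).}
The normalised logarithms of all partition functions are non-negative and non-decreasing in $\mu$.
They are Lipschitz in $(\mu,t)$, with an absolute constant.
As $\mu\to-\infty$, the function $p(\mu;R,t)$ converges uniformly in $t$, while $P(\mu)\to-\infty$.
So it suffices to treat finitely many $(\mu,R,t)$, with a smaller $\delta$.
Part (c) is then Lemma~\ref{lem:lower}.

\emph{Part (b).}
Fix $\mu$, $R$ and $t$.
Take a large $\ell\ge\max\{R,4/\zeta\}$ and let $L\ge\ell^2$.
By \eqref{eqn:Wprime} and \eqref{eqn:additive}, we may replace $W'$ by $\exp(H+\sum_Q\theta_Q)$, at the cost of a factor $e^{O(V/\ell)}$ for small $q$.

\emph{Step 1: classifying the tiles.}
By Lemma~\ref{lem:apriori}, the packings with $D\ge V/\sqrt{\log(1/q)}$ contribute at most $1$ when $q$ is small.
For the others, call an $\ell$-tile \emph{fluid} if it contains no bonded sphere, \emph{solid} if it satisfies the hypothesis of Lemma~\ref{lem:barlow}, and \emph{mixed} otherwise.
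Each mixed tile is within distance $d_\ell$ of a defect, so for small $q$ the mixed tiles have total volume at most $V/\ell$.
The part of $\Lambda$ outside the tiles has volume $O(V/\ell)$.

There are $e^{O(V/\ell)}$ assignments of the three types.
Fix one, and let $\beta V$ be its solid volume.
Every $R$-tile inside a solid tile is crystalline.
Up to a factor $e^{O(V/\ell)}$, the tilt $e^{tV(1-\phi_R)}$ is therefore a product over the fluid tiles.
The spheres in fluid tiles do not enter $H$.
We drop their hard-core constraints with other tiles and integrate over them, which gives at most
\begin{equation}\label{eqn:fluid}
 \exp\big\{(1-\beta)V\ell^{-3}\log Z(\mu,\ell;R,t)+O(V/\ell)\big\}.
\end{equation}
Here we used \eqref{eqn:additive} with $L=\ell$.
Let $X^\circ$ be the packing that remains.
It has the same bonds as $X$.

\emph{Step 2: labelling the remaining packings.}
Near a tile, a Barlow packing is specified by a rigid motion and $O(\ell)$ binary stacking choices.
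So there is a fixed family of at most $e^{C\ell}$ Barlow packings such that, in each solid tile, $X^\circ$ is $2/\ell$-close to a member of the family, translated to that tile.
Choose such a member for every solid tile.
Each point of its block is matched with a unique sphere, which we call a \emph{block sphere}.
These spheres have $12$ bonds each, so the bonds within a block are exactly its contacts.
There are no bonds between different blocks.

Call the other spheres of $X^\circ$ \emph{loose}.
They lie in mixed tiles, outside all tiles, or within distance $4$ of the boundary of a solid tile.
This region is covered by $O(V/\ell)$ cells of diameter at most $\zeta$.
A \emph{label} records the chosen Barlow packings, the cells that contain loose spheres, and the bonds that involve loose spheres.
There are $e^{O(V/\ell)}$ labels.

Packings with the same label have the same bond graph, and corresponding centres are within $\zeta$ of each other.
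They satisfy
\begin{equation}\label{eqn:counts}
 |X^\circ|=\sqrt2\beta V+O(V/\ell),\qquad E=6\sqrt2\beta V+O(V/\ell).
\end{equation}
By Lemma~\ref{lem:local}, $\theta_Q(X^\circ)=\theta_Q(B)+O(\ell^2)$ in a solid tile, and $\theta_Q(X^\circ)=O(\ell^3)$ in a mixed one.

\emph{Step 3: choosing the order of integration.}
Fix a label and apply Lemma~\ref{lem:rank} to one representative.
In each block, take the first $2\ell$ spheres as the seed.
Move all other spheres of the block forward, so that they directly follow its last seed sphere.
The loose and seed spheres keep their relative order, and the other spheres only move forward relative to them.
So every loose or seed sphere still comes after its supports.

We now distribute the factors of \eqref{eqn:g}.
A loose sphere receives $g$ for each of its supporting bonds.
A seed sphere receives $g^{1/\ell}$ for each of its supporting bonds.
The non-seed part of a block receives $g^{1-1/\ell}$ for every bond within that block.
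No bond is used with a total exponent greater than $1$, and $g\le1$, so the product of these factors is an upper bound.
Each factor depends only on its recipient and on earlier spheres.

\emph{Step 4: integrating.}
We integrate from last to first, treating the non-seed part of each block as one variable.
By \eqref{eqn:onesphere}, a loose sphere gives at most $CT^{r_i}$, and a seed sphere at most $C\ell^3T^3$.
The non-seed part of a block is bounded by Lemma~\ref{lem:block}.
Only finitely many pairs $(B,S)$ occur, so the required smallness of $q$ does not depend on $L$.

All block spheres have $r_i=3$.
The total power of $T$ is therefore $\sum_ir_i$, which is at least $E/2$ by \eqref{eqn:rank}.
Using $e^{\eps E}T^{E/2}=e^{\hat sE/6}$ and \eqref{eqn:counts}, the label contributes at most
\[
 e^{\mu|X^\circ|+\hat sE/6+O(V/\ell)}\prod_{Q\text{ solid}}\Gamma(B,S)e^{\theta_Q(B)}
 \le\exp\big\{\beta V\big(\sqrt2(\mu+\hat s)+f_\ell\big)+O(V/\ell)\big\}.
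\]
We multiply by \eqref{eqn:fluid} and sum over labels and assignments.
For small $q$ and all $L\ge\ell^2$, this yields
\[
 V^{-1}\log Z'(\mu,L;R,t)\le\max\big\{\ell^{-3}\log Z(\mu,\ell;R,t),\ \sqrt2(\mu+s)+f_\ell\big\}+O(1/\ell).
\]
Finally, choose $\ell$ large along a subsequence with $f_\ell\to f$, and put $L_*=\ell^2$.
This choice is made before that of $q$, which proves (b).\qed

\subsection{Proofs of Theorems \ref{thm:transition}, \ref{thm:order} and \ref{thm:separation}}\label{sec:iterate}

\subsubsection{Construction of the mixture}

Choose $t_1\in(0,1]$ so that $(p_1(\muc+t_1)-p_1(\muc))/t_1\le\rf-\delta/2$, and put
\[
 t_k=2^{1-k}t_1,\qquad \delta_k=2^{-k-2}\delta\,t_k,\qquad \tau_k=\sum_{j>k}\delta_j=\delta_k/3 .
\]
Then $\tau_1\le\delta$, $\tau_{k-1}\le t_k$ and $\tau_k=o(t_k)$.

Suppose that $\M_{k-1}$ has been constructed.
Apply Theorem~\ref{thm:step} to it with the line
\begin{equation}\label{eqn:line}
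 P_k(\mu)=p_{k-1}(\muc)-2t_k+\sqrt2(\mu-\muc),
\end{equation}
the tolerance $\delta_k$, and the bounds $\mu_0=\muc+k$ and $R_0=2^k$.
This provides $s_k$ and $L_*$.
Let $L_k=\max\{L_*,L_{k-1}+1\}$, starting from $L_1=1$, and take $L^*=L_k$.
Choose $q_k\le q_{k-1}/200$ so small that (a)--(d) hold and $|s_k|\le\log\log(1/q_k)$.
This defines $\M_k$, and \eqref{eqn:tuning} gives $\eta_k\sim\frac13q_k\log(1/q_k)$.

\subsubsection{Proof of Theorem \ref{thm:transition}}

\emph{Finite volumes.}
For $L\le L_k$, part (d) shows that the laws of the first $k-1$ species under $\pi_k$ and $\pi_{k-1}$ differ by at most $C\delta_k$ in total variation.
The same holds conditionally on $N$, and $|Z_k^{(N)}/Z_{k-1}^{(N)}-1|\le C\delta_k$.
These errors are summable.
So the graded mixture exists, $Z_k^{(N)}$ has a finite limit, and $W_k\to W_\infty$ in $L^1(\pi_1)$.
Since $N$ is bounded in each box, $Z_\infty$ is a polynomial in $e^\mu$.

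Iterating (a) gives $\E_{\pi_k}[e^U\mid X]\le e^{\delta V}$, and hence $\E_{\pi_k}[U\mid N]\le\delta V$.
This bound passes to the limit for the first $j$ species, and then for all species by monotone convergence.
This proves (i).
Iterating (a) also gives $W_\infty\ge e^{-\delta V}e^{H_k}$ for every $k$, and
\begin{equation}\label{eqn:monotone}
 Z_k^{(N)}(L)\ge e^{-\tau_jV}Z_j^{(N)}(L)\qquad\text{for } k\ge j .
\end{equation}

Let $k(L)$ be the index with $L_{k(L)}\le L<L_{k(L)+1}$.
Part (d) applies to all refinements after $k(L)$.
So as $L\to\infty$, we have $Z_\infty/Z_{k(L)}\to1$, and the laws of $X$ under $\pi_\infty$ and $\pi_{k(L)}$ approach each other in total variation, also conditionally on $N$.
We may therefore work with $\M_{k(L)}$ in the box of side $L$.

\emph{The limit of the pressures.}
The slope of $p_{k-1}$ lies in $[0,\sqrt2]$, so $P_k\le p_{k-1}$ on $(-\infty,\muc+t_k]$.
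Parts (a) and (b) then give
\begin{equation}\label{eqn:close}
 |p_k(\mu)-p_{k-1}(\mu)|\le\delta_k\qquad\text{for }\mu\le\muc+t_k .
\end{equation}
By \eqref{eqn:monotone}, the functions $p_k-\tau_k$ increase with $k$.
They are bounded at $\muc$ and have bounded slopes, so they converge to a finite convex function $\bar p$.
The lines $P_k$ converge to
\[
 P_\infty(\mu)=\bar p(\muc)+\sqrt2(\mu-\muc),
\]
and (c) gives $\bar p\ge P_\infty$.
As the slope of $\bar p$ is at most $\sqrt2$, we have $\bar p=P_\infty$ on $[\muc,\infty)$.
On $(-\infty,\muc]$, \eqref{eqn:close} gives $|\bar p-p_1|\le\delta$.

Let $\rho_k=(p_k(\muc+t_k)-p_k(\muc))/t_k$.
By \eqref{eqn:close} and the convexity of $p_{k-1}$, we have $\rho_k\le\rho_{k-1}+2\delta_k/t_k$.
Summing gives
\begin{equation}\label{eqn:slopes}
 \rho_k\le\rho_1+\delta/4\le\rf\qquad\text{for all }k .
\end{equation}
Every difference quotient of $p_k$ on $(-\infty,\muc]$ is at most $\rho_k$.
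Hence $\bar p\,'(\muc-)\le\rf$.

\emph{Exchanging the limits.}
It remains to show that $\bar p$ is the pressure of the graded mixture.
By \eqref{eqn:close} we have $|p_{i-1}(\muc)-\bar p(\muc)|\le\tau_{i-1}$, so
\[
 P_i+\tau_{i-1}\le P_\infty+2\tau_{i-1}-2t_i\le P_\infty .
\]
Let $j$ satisfy $R\le2^j$ and $\mu\le\muc+j$.
Apply (b) at stage $k(L)$ in the box of side $L$, and then in the infinite-volume limit at stages $k(L)-1,\dots,j+1$.
The line $P_i$ accumulates an error of at most $\tau_{i-1}$.
Using $p_j(\mu;R,t)\le p_j(\mu)+t$, we obtain
\begin{equation}\label{eqn:master}
 \limsup_{L\to\infty}V^{-1}\log Z_{k(L)}(\mu,L;R,t)\le\max\{p_j(\mu)+t+\tau_j,\ P_\infty(\mu)\}.
\end{equation}
For $t=0$, the right-hand side tends to $\bar p(\mu)$ as $j\to\infty$.
The matching lower bound follows from \eqref{eqn:monotone}.
So $p_\infty$ exists and equals $\bar p$, which proves (ii)--(iv).\qed

\subsubsection{Proof of Theorem \ref{thm:order}}

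Put $t_j^*=(\sqrt2-\rf)t_j-2\tau_j$, which lies in $(0,1]$ for large $j$.
For $\mu\ge\muc+t_j$, the bound \eqref{eqn:slopes} gives
\[
 p_j(\mu)\le p_j(\muc)+\rf t_j+\sqrt2(\mu-\muc-t_j)\le P_\infty(\mu)-t_j^*-\tau_j .
\]
So for large $j$ with $R\le2^j$ and $\muc+t_j\le\mu\le\muc+j$, the estimate \eqref{eqn:master} becomes
\begin{equation}\label{eqn:tilted}
 \limsup_{L\to\infty}V^{-1}\log Z_{k(L)}(\mu,L;R,t_j^*)\le P_\infty(\mu)=p_\infty(\mu).
\end{equation}
Given $\mu>\muc$ and $R$, fix such a $j$.
Then $\E_{\pi_{k(L)}}[\exp(t_j^*V(1-\phi_R))]\le e^{o(V)}$, and Markov's inequality shows that $\phi_R\to1$ in probability.

A ball of radius $r\ge1$ around a uniformly random point therefore lies in the inner cube of a crystalline $R$-tile with probability at least $1-Cr/R-o(1)$.
Let $L\to\infty$, then $R\to\infty$, and then $r\to\infty$.
The Barlow packings form a compact set under local convergence, so every limit law is supported on them.\qed

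\subsubsection{Proof of Theorem \ref{thm:separation}}

A crystalline $R$-tile contains at least $\sqrt2R^3-CR^2$ large spheres, which gives the upper bound in \eqref{eqn:lever}.

Since $\rf<\rho<\sqrt2$, the convex function $p_\infty(\mu)-\mu\rho$ has a strict minimum at $\muc$.
The convex functions $p_j(\mu)-\mu\rho$ converge to it locally uniformly, so their infima converge to its minimum.
For $N=\lfloor\rho V\rfloor$, it follows from \eqref{eqn:equiv} and \eqref{eqn:monotone} that
\[
 Z_{k(L)}^{(N)}(L)\ge\exp\big\{V\big(p_\infty(\muc)-\muc\rho-o(1)\big)\big\}.
\]
Now apply \eqref{eqn:tilted} at $\mu=\muc+t_j$.
For any $y>0$, the packings with $1-\phi_R\ge y$ contribute at most
\[
 \exp\big\{V\big(p_\infty(\muc)-\muc\rho+(\sqrt2-\rho)t_j-t_j^*y+o(1)\big)\big\}
\]
to $Z_{k(L)}^{(N)}(L)$.
Their conditional probability thus tends to zero if $y>(\sqrt2-\rho)t_j/t_j^*$.
As $j\to\infty$, this threshold tends to $(\sqrt2-\rho)/(\sqrt2-\rf)$, which proves the lower bound in \eqref{eqn:lever}.\qed

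\subsubsection{Final remarks}

The decisive feature of \eqref{eqn:master} is that its second branch carries no error term.
The crystal created at stage $k$ lies a distance of order $t_k$ below the limiting line, and all later errors add up to $o(t_k)$.
This margin preserves the corner and excludes a positive density of defects.
A finite mixture has a last stage, whose error no later stage absorbs.
Proving a transition in that case appears to require control of the elastic fluctuations and dislocations of a crystal on all length scales.

\end{document}
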